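# Consistency of Contrastive Objectives from One Sign Change

Claude

*Autonomous unpublished manuscript*

## Abstract

A contrastive objective normalizes a model over chosen subsets of the labels, and so avoids the partition function. Vickrey, Lin and Koller showed that it has the same optima as maximum likelihood when the subsets span the label space and the model can represent the data. Their argument, like the later ones we know, carries probability ratios from subset to subset until the whole distribution is determined. In this paper we give a proof that reconstructs nothing. If the model differs from the data, their difference changes sign inside some subset, and that subset makes the model suboptimal. Unobserved labels and infinite weights need no separate treatment. The same observation gives consistency under near-exact representability and in the limit of infinite data.

## 1. Introduction

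Maximum likelihood for a log-linear model requires a sum over all labels, which is often too expensive. Pseudo-likelihood (Besag, 1975) replaces it with sums over small neighborhoods, and the contrastive objectives of Vickrey et al. (2010) allow arbitrary subsets. Their main theorem says that, under a representability condition and a connectivity condition, this replacement leaves the set of optima unchanged, even on a finite data set.

Their route to the theorem has four stages. An optimal model matches the data conditionally on each subset. It therefore matches probability ratios within a subset. These ratios multiply along paths of subsets. Finally, the ratios determine the distribution. Because a finite data set usually leaves most labels unobserved, one must also keep track of which denominators are positive.

We keep the first stage, which is Gibbs' inequality, and replace the other three by looking at the *difference* between the model and the data. On a subset where the conditionals match, this difference is a multiple of the data distribution, so it cannot change sign. But a nonzero difference sums to zero, so it must change sign somewhere. Lemma 1 and Theorem 1 below contain the complete proof, and the only inequality they take for granted is $\log t\le t-1$.

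## 2. Contrastive Objectives

Let $\mathcal Y$ be a finite set of labels, and let $D$ be a finite list of examples $(x^i,y^i)$. A weight vector $\theta\in\Theta$ and a feature map $\mathbf f$ define the model $P_\theta(y|x)\propto e^{\theta^T\mathbf f(x,y)}$. We fix nonempty subsets $S_1,\dots,S_J$ of $\mathcal Y$ and weights $w_j(x)\ge0$.

**Definition 1.** *The* contrastive distribution *$P_{\theta,j}(\cdot|x)$ is the probability distribution on $S_j$ proportional to $e^{\theta^T\mathbf f(x,\cdot)}$. The* contrastive objective*, to be maximized, is*

$$C(\theta;D)=\sum_j\ \sum_{i:\,y^i\in S_j} w_j(x^i)\log P_{\theta,j}(y^i|x^i).$$

*Its $j$-th summand is called a* sub-objective.

We use only one property of the model:

$$P_\theta(y|x)=P_\theta(S_j|x)\,P_{\theta,j}(y|x)\qquad\text{for } y\in S_j. \tag{1}$$

To fit data with unobserved labels, Vickrey et al. also admit infinite weight vectors. Accordingly, we let $\Theta$ contain limits along rays, or along any sequences for which the distributions $P_\theta$ and $P_{\theta,j}$ converge. Identity (1) passes to such limits, including those with $P_\theta(S_j|x)=0$. We set $\log0=-\infty$ and omit terms of weight zero.

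### 2.1. Related Learning Methods

The single subset $S_1=\mathcal Y$ with weight 1 gives the log-likelihood. When labels are assignments to several variables, we obtain pseudo-likelihood from the subsets in which one variable is free and the rest are fixed, again with weight 1. Freeing blocks of variables gives generalized pseudo-likelihood.

## 3. Theoretical Results

We first prove the main theorem of Vickrey et al. (2010), their Theorem 1. We then use the same lemma to prove their asymptotic result.

### 3.1. Finite Consistency

We begin with their connectivity condition. We list a path by the labels at which its successive subsets overlap.

**Definition 2.** *Fix $x$ and a distribution $p$ on $\mathcal Y$. A* path *from $a$ to $b$ is a sequence of labels $a=z_0,z_1,\dots,z_k=b$, with $k\ge1$, such that*

*i. each two consecutive labels lie in a common $S_j$ with $w_j(x)>0$;*

*ii. the interior labels $z_1,\dots,z_{k-1}$ have positive probability under $p$.*

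*The sub-objectives* span *$\mathcal Y$ relative to $p$ if every two labels are joined by a path.*

We call $S_j$ *active* if $w_j(x)>0$ and $p(S_j)>0$. In that case $p_j$ denotes $p$ conditioned on $S_j$.

**Lemma 1.** *Let the sub-objectives span $\mathcal Y$ relative to $p$. Let $q$ be a distribution that is a multiple of $p$ on each active $S_j$, with a factor that may depend on $j$ and may be zero. Then $q=p$.*

*Proof.* Otherwise, since both sum to 1, there are labels $a,b$ with $q(a)>p(a)$ and $q(b)<p(b)$. A path from $a$ to $b$ has a step $u\to v$, inside some $S_j$ of positive weight, with

$$q(u)-p(u)>0\ge q(v)-p(v).$$

Here $p(v)>0$, because $v$ is an interior label or is $b$. So $S_j$ is active, and $q-p=\lambda p$ on $S_j$ for some $\lambda$. The label $u$ requires $\lambda>0$, and the label $v$ requires $\lambda\le0$. ∎

Let $\hat P(\cdot|x)$ be the empirical distribution of the labels seen with $x$. We say that $\theta$ *fits* $D$ if $P_\theta(\cdot|x)=\hat P(\cdot|x)$ for every observed $x$. The model can *represent* the data if such a $\theta$ exists.

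**Theorem 1.** *Assume that the model can represent the data, and that the sub-objectives span $\mathcal Y$ relative to $\hat P(\cdot|x)$ at every observed $x$. Then $\theta$ maximizes $C(\cdot\,;D)$ if and only if $\theta$ fits $D$.*

*Proof.* At each observed $x$, write $p=\hat P(\cdot|x)$, $q=P_\theta(\cdot|x)$ and $q_j=P_{\theta,j}(\cdot|x)$. Let $N_j(x)$ count the examples with $x^i=x$ and $y^i\in S_j$. Let $B(D)$ be the finite number obtained from $C(\theta;D)$ by replacing each $q_j$ with $p_j$. Grouping equal examples gives

$$B(D)-C(\theta;D)=\sum_x\ \sum_{S_j\text{ active}} w_j(x)\,N_j(x)\,\mathrm{KL}(p_j\|q_j). \tag{2}$$

By $\log t\le t-1$ at $t=\sqrt{q_j(y)/p_j(y)}$,

$$\mathrm{KL}(p_j\|q_j):=\sum_{y:\,p_j(y)>0}p_j\log\frac{p_j}{q_j}\ \ge\ 2-2\sum_{y\in S_j}\sqrt{p_jq_j}\ =\sum_{y\in S_j}\big(\sqrt{p_j}-\sqrt{q_j}\big)^2. \tag{3}$$

Thus $C\le B$, with equality exactly when $q_j=p_j$ for all observed $x$ and active $S_j$.

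By (1), every $\theta$ that fits $D$ attains $B$, and such a $\theta$ exists. Hence every maximizer attains $B$. For a maximizer, (1) then gives $q=q(S_j)\,p_j$ on each active $S_j$, and $q=p$ by Lemma 1. ∎

The single subset $\mathcal Y$ always spans, so the theorem also applies to the log-likelihood. The two objectives therefore have the same maximizers. This completes the proof of the main theorem.

Since the argument never divides by the model's probability of a subset, it also survives passage to a limit.

**Corollary 1.** *Fix $x$, and let the sub-objectives span $\mathcal Y$ relative to $p$. If $P_{\theta^n,j}(\cdot|x)\to p_j$ for every active $S_j$, then $P_{\theta^n}(\cdot|x)\to p$.*

*Proof.* By (1), every limit point $q$ of $P_{\theta^n}(\cdot|x)$ satisfies $q=q(S_j)\,p_j$ on each active $S_j$. So $q=p$ by Lemma 1. The simplex is compact, so the sequence converges to $p$. ∎

Vickrey et al. remark that near-exact representability should suffice for an approximate version of the theorem. The following is a precise form, which applies even if only finite weights are allowed.

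**Corollary 2.** *Assume the spanning condition of Theorem 1. Say that a sequence $\theta^n$* fits $D$ in the limit *if $P_{\theta^n}(\cdot|x)\to\hat P(\cdot|x)$ at every observed $x$, and assume that some sequence does. Then $C(\theta^n;D)\to\sup_\theta C(\theta;D)$ if and only if $\theta^n$ fits $D$ in the limit.*

*Proof.* If $\theta^n$ fits $D$ in the limit, then (1) gives $P_{\theta^n,j}(\cdot|x)\to p_j$ on active subsets, so $C(\theta^n;D)\to B(D)$. In particular, the supremum is $B(D)$. Conversely, if $C(\theta^n;D)\to B(D)$, then (2) and (3) give the hypothesis of Corollary 1 at every observed $x$. ∎

### 3.2. Asymptotic Consistency

Now let $D^n$ consist of the first $n$ examples of an i.i.d. sequence from a discrete distribution $P^*(X,Y)$. The subsets and weights do not depend on the data. We put $W(x)=\sum_jw_j(x)$ and assume $E[W(X)]<\infty$. This holds automatically if $X$ takes finitely many values or the weights are bounded. Outside those cases some restriction is needed, although Vickrey et al. do not state one.[^1]

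**Theorem 2.** *Assume that there is a $\theta^*\in\Theta$ such that, whenever $P^*(x)>0$, we have $P_{\theta^*}(\cdot|x)=P^*(\cdot|x)$ and the sub-objectives span $\mathcal Y$ relative to this distribution. Let $\theta^n$ maximize $C(\cdot\,;D^n)$. Then, almost surely, $P_{\theta^n}(\cdot|x)\to P^*(\cdot|x)$ for every such $x$.*

*Proof.* Formulas (2) and (3) hold for any data set. Let $G_n(\theta)$ be the sum (2) for $D^n$, divided by $n$. Then $0\le G_n(\theta^n)\le G_n(\theta^*)$.

Almost surely, only examples of positive probability occur. By the strong law, for every $x$ with $P^*(x)>0$ and every $S_j$ active for $P^*(\cdot|x)$, the frequency $N_j(x)/n$ has a positive limit and the empirical conditional $p_j$ tends to $P_{\theta^*,j}(\cdot|x)$. Hence each term of $G_n(\theta^*)$ tends to zero. If $X$ takes finitely many values, this shows that $G_n(\theta^*)\to0$.

For countably many values, we also bound the tail. Since $p_j\le1$ and $P_{\theta^*,j}(y|x)\ge P^*(y|x)$ for $y\in S_j$, the terms with $x$ outside a finite set $F$ total at most

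$$\frac1n\sum_{i\le n:\ x^i\notin F}W(x^i)\log\frac1{P^*(y^i|x^i)}.$$

Entropy is at most $\log|\mathcal Y|$, so by the strong law this average converges to at most $E[W(X)\mathbf 1_{X\notin F}]\log|\mathcal Y|$. Letting $F$ increase to the range of $X$ again gives $G_n(\theta^*)\to0$.

Therefore every term of $G_n(\theta^n)$ tends to zero. By (3), $P_{\theta^n,j}(\cdot|x)\to P_{\theta^*,j}(\cdot|x)$ on every subset active for $P^*(\cdot|x)$. Corollary 1 finishes the proof. ∎

[^1]: Take $S_1=\mathcal Y=\{0,1\}$ and $f(x,y)=y$, with fair-coin labels independent of $X$. Let $P^*(X=k)=2^{-k}$ and $w_1(k)=2^{k^2}$ for $k\ge1$. The fitted probability of label 1 is the weighted mean of the labels. Among $n=2^k$ examples, exactly one has $X>k$ with probability $(1-1/n)^{n-1}\ge1/e$. The weighted mean is then within $2^{-k}$ of that example's label, so it does not converge to $1/2$ even in probability.

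## 4. Discussion and Related Work

Both theorems, and the definitions behind them, are due to Vickrey et al. (2010), who state the intermediate results and omit the detailed proofs. The principle that overlapping conditionals determine a distribution is much older. Brook (1964) gives it for product spaces, and Gill et al. (1988) prove identifiability from a connected graph in biased sampling. We claim only the simplification of the proof.

The shortest complete argument we know for a comparable statement is Theorem 3 of Kanamori & Takenouchi (2017), which follows an argument of Hyvärinen (2007). It shows that $p/q$ is constant on each neighborhood, equates the constants on overlaps, chains these equalities between arbitrary labels, and normalizes. Meng et al. (2022) also propagate ratios along a graph. Kanamori and Takenouchi assume that both distributions are strictly positive, as do Dawid et al. (2012) in their treatment of pseudo-likelihood. This assumption fails whenever some label is never seen with some observed $x$.

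The ratio argument can be extended to that case, but it needs further checks. Every label, observed or not, must be reached through active subsets. Denominators must also be shown to be nonzero: with infinite weights, matching $p_j$ does not by itself exclude $P_\theta(S_j|x)=0$. Lemma 1 needs neither the propagation nor these checks. It examines two labels in one subset, and its only positivity check is $p(v)>0$. The theorem is elementary by either route, and the saving lies entirely in this passage from subsets to the whole distribution.

The idea of examining signs is borrowed from a standard proof that a positive stochastic matrix has a unique stationary distribution: a fixed vector cannot have mixed signs, while a nonzero vector with sum zero must (see Bryan & Leise, 2006). Using connectivity through a single cut is familiar from paired comparisons (Ford, 1957). Inequality (3) is the classical Hellinger bound on relative entropy (Tsybakov, 2009), and decompositions like (2) appear in Dawid et al. (2012) and Mozeika et al. (2014).

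For asymptotic consistency of pseudo-likelihood, Mozeika et al. (2014) use a compact parameter set and uniform convergence. Nguyen (2017), following Seo & Lindsay (2013), instead takes limit points of distributions, and obtains convergence of the marginals and conditionals that appear in the objective. Corollary 1 uses the same limit-point device, with Lemma 1 identifying the joint distribution.
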